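\documentclass{amsart}

\usepackage{amssymb,amsthm,enumitem}
\usepackage[round,comma]{natbib}
\usepackage[left=1.5in,right=1.5in,top=1.5in,bottom=1.5in]{geometry}
\usepackage{hyperref}

\newcommand{\model}{\mathcal{M}}
\newcommand{\SBIC}{\mathrm{sBIC}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\title[A short proof for the singular BIC]{A short proof of the
  large-sample properties of the singular BIC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
  We consider the singular Bayesian information criterion (sBIC) of
  Drton and Plummer, which is defined by a nonlinear equation system
  over a partially ordered set of models.  Their main result is that
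  the criterion is consistent and approximates the log-marginal
  likelihood of a true model with an error that is bounded in
  probability.  The known proof proceeds by induction over the models
  and expands the root of a quadratic equation at each step.  We
  derive the result from one two-sided bound for a weighted average,
  with no induction and without solving any equation.  The argument
  needs slightly weaker assumptions and gives explicit error bounds.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

The Bayesian information criterion of \cite{Schwarz:1978} approximates
a log-marginal likelihood by penalizing the maximum log-likelihood
according to model dimension.  For singular models, such as mixtures
or reduced-rank regression, the correct penalty involves a learning
coefficient that varies with the unknown true distribution
\citep{Watanabe:Book}.  The singular BIC of \cite{DP} therefore
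averages over the possible coefficients, with weights that are
themselves determined by the criterion.  It has since been applied to
latent forests \citep{DLWZ}, probabilistic principal component
analysis \citep{DMW} and item response theory \citep{Suzuki}.

The justification for this self-referential definition is that the
criterion selects the smallest true model and assigns the correct
penalty to every true model \citep[Theorems~4.1 and~4.2]{DP}.  The
original proof has two parts.  Proposition~4.1 of that paper dismisses
the false models by noting that an average lies between its extreme
terms.  Most of the work is in Proposition~4.2, which treats the true
models by induction along the inclusion order.  Each exponentiated
score is written as $(-b+\sqrt{b^2+4c})/2$, the leading terms of $b$
and $c$ are found from the induction hypothesis, and the root is
expanded.  The last step is delicate because $b$ and the square root
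cancel to first order.  We know of no other proof of the general
result.  \cite{Suzuki} invokes the original theorems, and
\citet[Section~6]{DMW} describe their proof of a high-dimensional
analogue as an induction that finds the dominant terms in the same
root formula.

In this paper we show that the induction and the root formula can both
be removed.  Our treatment of false models is that of Drton and
Plummer.  The new point is that the averaging property also disposes
of the true models if one reverses the order of their argument.  They
find the asymptotics of all scores and deduce consistency.  We obtain
consistency first, from a crude upper bound, and it then tells us what
the weights in the average are.  The following example shows the idea.

\begin{example}
  \label{ex:intro}
  In reduced-rank regression with five responses and three covariates,
  compare rank zero to rank at most one.  Let $\hat L_0$ and
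  $\hat L_1$ be the maxima of the two likelihood functions.  With the
  learning coefficients of \cite{AW}, the exponentiated scores satisfy
  \[
  x_0=\hat L_0,\qquad
  x_1=\hat L_1\big[w\,n^{-3/2}+(1-w)\,n^{-7/2}\big],\qquad
  w=\frac{x_0}{x_0+x_1}.
  \]
  Suppose the true rank is zero, so that $\hat L_1/\hat L_0=O_p(1)$.
  Whatever the value of $w$, we have $x_1\le\hat L_1n^{-3/2}$, and
  thus $x_1/x_0=o_p(1)$.  This proves consistency.  It also shows that
  $w=1+o_p(1)$, and so $x_1=\hat L_1n^{-3/2}(1+o_p(1))$ carries the
  correct penalty.
\end{example}

Section~\ref{sec:background} recalls the definition of the criterion.
Section~\ref{sec:large-sample} contains the proof, first of
consistency and then of the connection to the marginal likelihood.
Section~\ref{sec:conclusion} notes some by-products.

\section{Background}
\label{sec:background}

Let $\mathbf{Y}_n$ consist of $n\ge3$ independent draws from a
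distribution $\pi_0$.  We are given finitely many distinct models
$\model_i$, $i\in I$, and write $j\preceq i$ if
$\model_j\subseteq\model_i$.  Let $\hat L_i$ be the maximum of the
likelihood $P(\mathbf{Y}_n\,|\,\pi)$ over $\pi\in\model_i$.  As is
required for the criterion to be defined, we take
$0<\hat L_i<\infty$.  The marginal likelihood $L(\model_i)$ is the
integral of $P(\mathbf{Y}_n\,|\,\pi)$ against a prior on $\model_i$.

For $\pi_0\in\model_i$, the theory of \cite{Watanabe:Book} provides
expansions of the form
\begin{equation}
  \label{eq:wata-pi0}
  \log\frac{L(\model_i)}{P(\mathbf{Y}_n\,|\,\pi_0)}
  =-\lambda_i(\pi_0)\log n+[m_i(\pi_0)-1]\log\log n+O_p(1),
\end{equation}
where $\lambda_i(\pi_0)$ is the \emph{learning coefficient} and
$m_i(\pi_0)$ its \emph{multiplicity}.  When the likelihood ratio
$\hat L_i/P(\mathbf{Y}_n\,|\,\pi_0)$ is bounded in probability, this
becomes
\begin{equation}
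  \label{eq:wata}
  \log\frac{L(\model_i)}{\hat L_i}
  =-\lambda_i(\pi_0)\log n+[m_i(\pi_0)-1]\log\log n+O_p(1),
\end{equation}
which is the expansion on which the criterion is built.  As in
\cite{DP}, these expansions enter as hypotheses, and they are not
needed for consistency.

The criterion takes as input constants $(\lambda_{ij},m_{ij})$ for
$j\preceq i$.  They are meant to be the values of
$(\lambda_i(\pi_0),m_i(\pi_0))$ at a generic $\pi_0\in\model_j$, but
until Section~\ref{sec:bayes} this interpretation plays no role.  Put
\begin{equation}
  \label{eq:Lij}
  L'_{ij}=\hat L_i\,n^{-\lambda_{ij}}(\log n)^{m_{ij}-1}.
\end{equation}

\begin{definition}[\citealp{DP}]
  The \emph{singular BIC} is $\SBIC(\model_i)=\log x_i$, where
  $(x_i:i\in I)$ is the positive solution of
  \begin{equation}
    \label{eq:average}
    x_i=\sum_{j\preceq i}w_{ij}L'_{ij},\qquad
    w_{ij}=\frac{x_j}{\sum_{k\preceq i}x_k}.
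  \end{equation}
\end{definition}

\begin{remark}
  For completeness, we recall from \citet[Proposition~3.1]{DP} why the
  definition makes sense.  Given positive $x_j$ for $j\prec i$,
  clearing the denominator in~\eqref{eq:average} leaves a monic
  quadratic in $x_i$.  If $i$ is minimal, its roots are $0$ and
  $L'_{ii}$, and otherwise its constant term is negative.  Either way,
  exactly one root is positive.  We make no further use of this
  remark, as our proof applies to any positive solution
  of~\eqref{eq:average}.
\end{remark}

\section{Large-sample properties}
\label{sec:large-sample}

\subsection{Setup and assumptions}

We adopt the setting of \citet[Section~4.1]{DP}.  Call a model, or its
index, \emph{true} if the model contains $\pi_0$ and \emph{false}
otherwise.  Suppose that some model is true and that the family of
models is closed under intersection.  Then there is a smallest true
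model $\model_{i_0}$, and $i$ is true if and only if $i\succeq i_0$.
The assumptions are as follows.

\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} If $i$ and $k$ are true, then
  $\hat L_k/\hat L_i=O_p(1)$.
\item\label{A2} If $i$ is true and $k$ is false, then
  $\Pr(\hat L_k/\hat L_i\le e^{-\delta_{ik}n})\to1$ for some constant
  $\delta_{ik}>0$.
\item\label{A3} In the lexicographic order,
  \begin{align*}
    (\lambda_{ij},-m_{ij})&<(\lambda_{kj},-m_{kj})
    &&\text{for } j\preceq i\prec k,\\
    (\lambda_{il},-m_{il})&<(\lambda_{ij},-m_{ij})
    &&\text{for } l\prec j\preceq i.
  \end{align*}
\end{enumerate}

The inequality $(\lambda,-m)<(\lambda',-m')$ says that
$n^{\lambda-\lambda'}(\log n)^{m'-m}\to0$.  Hence, \ref{A1} and the
first line of \ref{A3} give
\begin{equation}
  \label{eq:across}
  L'_{ki_0}/L'_{i_0i_0}=o_p(1)\qquad\text{for } k\succ i_0,
\end{equation}
and the second line of \ref{A3} gives a nonrandom $n_0\ge3$ such that
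\begin{equation}
  \label{eq:within}
  L'_{ij}\le L'_{ii_0}\qquad
  \text{for } i_0\preceq j\preceq i \text{ and } n\ge n_0.
\end{equation}
From now on, $n\ge n_0$.

\subsection{Consistency}

The following theorem combines Theorem~4.1 and Proposition~4.2 of
\cite{DP}.

\begin{theorem}
  \label{thm:main}
  Suppose \ref{A1}--\ref{A3} hold.  Then, with probability tending to
  one, $\model_{i_0}$ is the unique maximizer of the singular BIC.
  Moreover, for every true model $\model_i$,
  \begin{equation}
    \label{eq:adapt}
    \SBIC(\model_i)=\log L'_{ii_0}+o_p(1).
  \end{equation}
\end{theorem}

Both claims come from one pair of inequalities.

\begin{proposition}
  \label{prop:bound}
  Let $C=\max_{j\preceq i}(|\lambda_{ij}|+|m_{ij}-1|)$, the maximum
  being over all pairs $j\preceq i$, and let
  $\varepsilon_n=n^{2C}\sum_{j\ \mathrm{false}}x_j/x_{i_0}$.  Under
  \ref{A2} and \ref{A3}, we have $\varepsilon_n=o_p(1)$ and
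  \begin{equation}
    \label{eq:bound}
    w_{ii_0}\;\le\;\frac{x_i}{L'_{ii_0}}\;\le\;1+\varepsilon_n
    \qquad\text{for all true } i.
  \end{equation}
\end{proposition}

\begin{proof}
  For any $i\in I$, all the $L'_{ij}$ lie between $n^{-C}\hat L_i$ and
  $n^{C}\hat L_i$, and so does their average $x_i$.  By \ref{A2},
  \begin{equation}
    \label{eq:eps}
    \varepsilon_n\le n^{4C}\sum_{j\ \mathrm{false}}
    \hat L_j/\hat L_{i_0}=o_p(1).
  \end{equation}
  Now let $i$ be true, and consider the sum
  $x_i/L'_{ii_0}=\sum_{j\preceq i}w_{ij}L'_{ij}/L'_{ii_0}$.  The term
  with $j=i_0$ equals $w_{ii_0}$, which is the lower bound.  The terms
  with $j$ true add up to at most $1$, by~\eqref{eq:within}.  Those
  with $j$ false add up to at most $\varepsilon_n$, because
  $w_{ij}\le x_j/x_{i_0}$ and $L'_{ij}/L'_{ii_0}\le n^{2C}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  Every $j\prec i_0$ is false, so $1/w_{i_0i_0}\le1+\varepsilon_n$.
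  Thus \eqref{eq:bound} gives
  $x_{i_0}\ge L'_{i_0i_0}/(1+\varepsilon_n)$ as well as
  $x_k\le(1+\varepsilon_n)L'_{ki_0}$ for $k\succ i_0$.
  By~\eqref{eq:across},
  \begin{equation}
    \label{eq:rho}
    \rho_n:=\sum_{k\ne i_0}\frac{x_k}{x_{i_0}}
    \;\le\;\varepsilon_n+(1+\varepsilon_n)^2
    \sum_{k\succ i_0}\frac{L'_{ki_0}}{L'_{i_0i_0}}\;=\;o_p(1).
  \end{equation}
  The first claim follows, since $i_0$ is the unique maximizer when
  $\rho_n<1$.  Next, every true $i$ has
  $w_{ii_0}\ge1/(1+\rho_n)$.  Taking logarithms in~\eqref{eq:bound},
  we obtain the second claim in the form
  \begin{equation}
    \label{eq:error}
    -\rho_n\;\le\;\SBIC(\model_i)-\log L'_{ii_0}\;\le\;\varepsilon_n.
    \qedhere
  \end{equation}
\end{proof}

\subsection{Connection to marginal likelihood}
\label{sec:bayes}

Call $\pi_0$ \emph{generic} if
$(\lambda_i(\pi_0),m_i(\pi_0))=(\lambda_{ii_0},m_{ii_0})$ for all true
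$i$.  We can now read off Theorem~4.2 of \cite{DP}, in the same way as
they do.

\begin{theorem}
  \label{thm:bayes}
  Suppose \ref{A1}--\ref{A3} hold and $\pi_0$ is generic.  If
  $\model_i$ is a true model with the expansion~\eqref{eq:wata}, then
  \[
  \log L(\model_i)=\SBIC(\model_i)+O_p(1).
  \]
\end{theorem}

\begin{proof}
  For generic $\pi_0$, equation~\eqref{eq:wata} reads
  $\log L(\model_i)=\log L'_{ii_0}+O_p(1)$.  By~\eqref{eq:adapt}, this
  is equivalent to the claim.
\end{proof}

\begin{remark}
  \cite{DP} assume~\eqref{eq:wata-pi0} and pass to~\eqref{eq:wata} by
  an appeal to \ref{A1}.  This step applies \ref{A1} to $\model_i$ and
  the one-point model $\{\pi_0\}$.  With \ref{A1} read in this way,
  their hypotheses imply those of Theorem~\ref{thm:bayes}.  No
  generality is lost by assuming~\eqref{eq:wata}, since the proof
  shows it to be equivalent to the conclusion.

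  If \ref{A1} is restricted to the candidate models, then
  \eqref{eq:wata-pi0} alone does not suffice.  To see this, take a
  single model, so that \ref{A1}--\ref{A3} are trivial.  Let it
  consist of the uniform distributions on those finite unions of
  closed rational subintervals of $[0,1]$ that have length at least
  $1/2$, and give each of these countably many distributions positive
  prior mass.  The ratio $L(\model)/P(\mathbf{Y}_n\,|\,\pi_0)$ is at
  least the prior mass of $\pi_0$ and has expectation at most one.
  Hence, \eqref{eq:wata-pi0} holds with $(\lambda,m)=(0,1)$ at every
  $\pi_0\in\model$.  However, the maximum of the likelihood is $2^n$.
  For $\pi_0$ uniform on $[0,1]$, we find that
  $\SBIC(\model)=n\log2$ while $\log L(\model)=O_p(1)$.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

The large-sample behavior of the singular BIC follows from its
definition as a weighted average.  The bound~\eqref{eq:bound} first
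shows that the smallest true model receives almost all the weight, and
the two sides of the same bound then meet.  We end with two
by-products of this argument.

\subsection*{\rm\em Weaker monotonicity}

Assumptions \ref{A1} and \ref{A3} entered the proof only
through~\eqref{eq:across} and~\eqref{eq:within}.  The constants
$(\lambda_{ij},m_{ij})$ with $j$ false may thus be arbitrary, and the
second inequality in \ref{A3} need not be strict.  In particular, the
proof covers $\lambda_{ij}=d_i/2$ and $m_{ij}=1$ with dimensions $d_i$
that increase strictly under inclusion.  This case is Schwarz's BIC,
which the strict form of \ref{A3} excludes.

\subsection*{\rm\em Rates and almost sure convergence}

The inequalities in~\eqref{eq:eps}--\eqref{eq:error} hold for every
sample of size $n\ge n_0$.  They show that, for some $\delta>0$, the
remainder in~\eqref{eq:adapt} is
\[
O_p\Big(e^{-\delta n}+\sum_{k\succ i_0}
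n^{\lambda_{i_0i_0}-\lambda_{ki_0}}
(\log n)^{m_{ki_0}-m_{i_0i_0}}\Big).
\]
They also bear on the question of strong consistency raised in
\citet[Remark~4.2]{DP}.  Let the samples be initial segments of one
sequence, and suppose that almost surely the inequalities in \ref{A2}
hold for all large $n$.  Suppose further that, for each $k\succ i_0$,
we have $\lambda_{ki_0}>\lambda_{i_0i_0}$ and
$\log(\hat L_k/\hat L_{i_0})=o(\log n)$ almost surely.  Then
$\varepsilon_n$ and $\rho_n$ tend to zero almost surely, so that with
probability one $\model_{i_0}$ is selected for all large $n$.  These
statements concern a fixed finite family of models.  They do not
address an unbounded number of models or the high-dimensional regime
of \cite{DMW}.

\end{document}
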